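# Secretary Problems with Random Number of Candidates: A Short Proof of the Sampling Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the secretary problem in which the number of candidates is drawn from a distribution $\mathbf p$. Zhang and Jaillet (2023) proved that a block based algorithm learns an $\epsilon$-suboptimal strategy from samples of $\mathbf p$. We give a short proof of this theorem, whose core is one application of the Cauchy–Schwarz inequality and one variance computation. The proof also gives more: for every $\mathbf p$, the same algorithm succeeds with probability at least $1-\delta$ from $\frac{8}{\epsilon^2}\log\frac{8}{\delta}$ samples. This disproves their conjecture that the number of samples must grow with the horizon. We also shorten the proof of their full information theorem, that a single threshold attains a $1/e$ fraction of the optimum.

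## 1. Introduction

Algorithms for online optimization are usually tuned to the length of their input, although in practice this length often has to be estimated from past data. The secretary problem with a random number $N\sim\mathbf p$ of candidates is a basic model of this difficulty. Zhang and Jaillet (2023) established two guarantees for it.

a) Full information setting: when $\mathbf p$ is given, an explicit single-threshold strategy has at least $1/e$ times the optimal success probability (their Theorem 3.1).

b) Sampling setting: when only i.i.d. samples of $N$ are given, a block based algorithm comes within $\epsilon$ of the optimum (their Theorem 4.1). At constant confidence it needs $O\big(\frac1{\epsilon^2}\log\frac1\epsilon+\frac1\epsilon\log\frac{\log T}{\epsilon}\big)$ samples, where $T\ge2$ satisfies $\mathbb P[N>T]\le\epsilon/12$.

Most of their analysis goes into b), which is our main subject. We prove both theorems from the definition of the model. The only outside result used in the proofs is the bounded differences inequality, and it serves only to make the dependence on the confidence level logarithmic.

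### 1.1. Comparison with previous work

The model is due to Presman and Sonin (1973), who showed that the optimal acceptance times need not form an interval.

**Full information.** The strategies of Section 2.2 and the formula for their success probability come from Abdel-Hamid, Bather and Trustrum (1982). Zhang and Jaillet showed that no other strategies are needed. We reprove this using the selection probabilities that appear in the linear program of Buchbinder, Jain and Singh (2014).

For a), we keep Zhang and Jaillet's comparison with a fixed horizon $K$. It remains to show that the classical threshold wins with probability at least $1/e$ for every $K$. They use the tables of Gilbert and Mosteller (1966) for $K\le9$ and a calculus argument for $K\ge10$. The bound is also a case of the $1/e$ bound for the odds theorem (Bruss, 2003). Our estimate of a product by the exponential of a sum of odds follows Bruss (2000).

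**Samples.** The only earlier proof of b) that we know is the original one. It estimates the quantities $i\lambda_i$ of Section 2.2 in the $l_\infty$ norm, by a union bound over blocks. Blocks of large variance are handled by Hoeffding's inequality, blocks of small variance by Bernstein's inequality, and blocks beyond $T$ by a Chernoff bound. Further arguments cover the indices inside blocks and those beyond the largest sample.

Two ingredients of that proof survive here in altered form. Zhang and Jaillet bound a sum of variances in order to count the blocks of large variance. We show that a weighted sum of variances controls the error of all strategies directly. Our Lemma 4.2 is a rescaled version of their bound on the blocking error.

Combining Cauchy–Schwarz, a second moment and bounded differences is the standard way to treat linear classes of bounded norm (see Bartlett and Mendelson, 2002). Our observation is that secretary strategies form such a class. Horizon-free sample bounds are also known in the different model of prophet inequalities, where values rather than horizons are sampled (Jin, Kesselheim, Ma and Singla, 2024).

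### 1.2. Contribution

The success probability of any strategy has the form $\sum_i a_i\lambda_i(\mathbf p)$, where $0\le a_i\le1$ and $\sum_i a_i/i\le1$. We use this form as follows.

- Sampling analysis: the constraint $\sum_i a_i/i\le 1$ leads to the $l_\infty$ estimation problem above. Together with $a_i\le1$, however, it gives $\sum_i a_i^2/i\le1$. A weighted $l_2$ estimate therefore suffices, and its mean square error takes one line to bound. The union bound over blocks, the classification of blocks and the truncation at $T$ all disappear, and so do the factors $\log(1/\epsilon)$ and $\log\log T$.
- Threshold analysis: two uses of $1+x\le e^x$ give the constant $1/e$ for all horizons at once.

### 1.3. Notations

Write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The set of probability distributions on $\mathbb N$ is $\Delta$, and $\mathbf 1[\cdot]$ is an indicator. Logarithms are natural. Empty sums are $0$ and empty products are $1$.

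## 2. Preliminary

### 2.1. Setup

A number $N\sim\mathbf p\in\Delta$ of distinctly ranked candidates arrive in uniformly random order. At time $t\le N$, the decision maker sees the rank $R_t$ of the current candidate among the first $t$, with $1$ meaning best. The candidate must then be accepted or rejected for good. At most one candidate is accepted, and success means accepting the best of all $N$.

The relative ranks of a uniform permutation are independent and uniform. We may thus take an infinite sequence of independent ranks $R_t\sim\mathsf{Uniform}([t])$, independent of $N$, of which the first $N$ are shown. A strategy decides at time $t$ from $R_1,\dots,R_t$ and independent private randomness. Let $\overline{\mathcal S}$ be the set of all strategies.

### 2.2. A parameterized family of strategies

A vector $\mathbf q\in\mathcal S:=[0,1]^{\mathbb N}$ describes the following strategy. If nobody has been accepted before time $i$ and $R_i=1$, accept with probability $q_i$, using a fresh coin. Otherwise reject. The single-threshold strategy $\mathbf q^{(s)}$ has $q^{(s)}_i=\mathbf 1[i\ge s]$. Define

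$$
U_i(\mathbf q)=\prod_{l=1}^i\Big(1-\frac{q_l}{l}\Big),\qquad a_i(\mathbf q)=U_{i-1}(\mathbf q)\,q_i,\qquad \lambda_i(\mathbf p)=\sum_{n\ge i}\frac{p_n}{n},
$$

and

$$
A(\mathbf p,\mathbf q)=\sum_{i\ge1}a_i(\mathbf q)\lambda_i(\mathbf p)=\mathbb E_{N\sim\mathbf p}\Big[\frac1N\sum_{i=1}^N a_i(\mathbf q)\Big]. \tag{1}
$$

We drop the argument $\mathbf q$ when it is clear. Since $a_i/i=U_{i-1}-U_i$,

$$
0\le a_i\le1,\qquad \sum_{i\ge1}\frac{a_i}{i}\le1. \tag{2}
$$

Note also that $i\lambda_i(\mathbf p)\le\mathbb P[N\ge i]$. The following known fact is proved in Appendix A.

**Lemma 2.1.** *The strategy $\mathbf q\in\mathcal S$ succeeds with probability $A(\mathbf p,\mathbf q)$. For every strategy in $\overline{\mathcal S}$, some $\mathbf q\in\mathcal S$ has the same success probability under all $\mathbf p\in\Delta$.*

## 3. Full information setting

Put $s_1^*=1$ and $s_2^*=2$. For $K\ge3$, let $s_K^*\in\{2,\dots,K\}$ be determined by

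$$
\sum_{i=s_K^*}^{K-1}\frac1i\le1<\sum_{i=s_K^*-1}^{K-1}\frac1i .
$$

**Theorem 3.1** (Zhang and Jaillet, 2023). *For $\mathbf p\in\Delta$, the maximum $\theta(\mathbf p)=\max_i i\lambda_i(\mathbf p)$ exists. If it is attained at $K$, then*

$$
\frac{\theta(\mathbf p)}e\le A(\mathbf p,\mathbf q^{(s_K^*)})\le\sup_{\mathbf q\in\mathcal S}A(\mathbf p,\mathbf q)=\sup_{\mathsf{Str}\in\overline{\mathcal S}}\mathbb P[\mathsf{Str}\text{ succeeds}]\le\theta(\mathbf p).
$$

The upper bound follows from (2). The lower bound reduces to $a_1+\dots+a_K\ge K/e$ for the threshold $s_K^*$. Appendix B gives the proof.

## 4. Sample setting

Now $\mathbf p$ is unknown, and we observe independent samples $N^{(1)},\dots,N^{(m)}\sim\mathbf p$ with empirical distribution $\hat{\mathbf p}$. The task is to output $\hat{\mathbf q}\in\mathcal S$ with

$$
A(\mathbf p,\hat{\mathbf q})\ge\sup_{\mathbf q\in\mathcal S}A(\mathbf p,\mathbf q)-\epsilon. \tag{3}
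$$

All proofs for this section are in Appendix C.

### 4.1. Two properties of $A(\cdot,\cdot)$

The first property is the main step. It says that the empirical distribution predicts the performance of all strategies simultaneously, whatever the support of $\mathbf p$. Let

$$
D=\sup_{\mathbf q\in\mathcal S}\big|A(\hat{\mathbf p},\mathbf q)-A(\mathbf p,\mathbf q)\big|.
$$

**Lemma 4.1.** *For every $\mathbf p\in\Delta$, we have $\mathbb E[D^2]\le1/m$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$
D\le\sqrt{\log(8/\delta)/m}.
$$

The second property is needed only because Zhang and Jaillet's algorithm rounds its samples.

**Definition 4.1.** For $\rho>1$ and $n\in\mathbb N$, let $b(n)$ be the smallest element of $\{\lceil\rho^l\rceil:l=0,1,\dots\}$ that is at least $n$. Let $\mathsf{Block}(\mathbf p,\rho)$ be the distribution of $b(N)$ when $N\sim\mathbf p$.

**Lemma 4.2.** *For all $\mathbf p\in\Delta$, $\mathbf q\in\mathcal S$ and $\rho>1$,*

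$$
A(\mathbf p,\mathbf q)\le\rho\,A(\mathsf{Block}(\mathbf p,\rho),\mathbf q)\le A(\mathbf p,\mathbf q)+\rho-1 .
$$

### 4.2. Block based learning algorithm

> **Algorithm 1** (Zhang and Jaillet, 2023). Set $\rho=1+\epsilon/4$ and $\tilde{\mathbf p}=\mathsf{Block}(\hat{\mathbf p},\rho)$. Output any $\hat{\mathbf q}\in\arg\max_{\mathbf q\in\mathcal S}A(\tilde{\mathbf p},\mathbf q)$.

Zhang and Jaillet write the objective as $\sum_{i\le M}U_{i-1}\frac{q_i}{i}G_i$, with $M=\max_j b(N^{(j)})$ and $G_i=i\lambda_{b(i)}(\tilde{\mathbf p})$. This equals $A(\tilde{\mathbf p},\mathbf q)$, because $\tilde{\mathbf p}$ has no mass in $[i,b(i))$ or above $M$. The objective is a polynomial in $q_1,\dots,q_M$, so a maximizer exists.

**Theorem 4.1.** *Let $\mathbf p\in\Delta$ and $0<\epsilon,\delta<1$. Assume one of the following:*

*(i) $m\ge\dfrac8{\epsilon^2}\log\dfrac8\delta$;*

*(ii) $p_1\ge1-\dfrac\epsilon{12}$ and $m\ge2\log\dfrac1\delta$.*

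*Then the output of Algorithm 1 satisfies (3) with probability at least $1-\delta$.*

This contains Zhang and Jaillet's Theorem 4.1, constants included. That theorem takes $T\in\mathbb N$ with $\mathbb P[N>T]\le\epsilon/12$ and has the same conclusion. For $T=1$ it assumes $m\ge\frac{36}\epsilon\log\frac2\delta$, which implies (ii). For $T\ge2$ it assumes

$$
m\ge\max\Big\{\frac{36}{\epsilon}\log\frac{80\log T}{\epsilon\delta},\ \frac8{\epsilon^2}\log\frac{2400}{\epsilon^2\delta}\Big\},
$$

which implies (i).

We add two comments. First, the proof shows that (3) holds whenever $D\le3\epsilon/8$. By $\mathbb E[D^2]\le1/m$ and Markov's inequality, $8/(\epsilon^2\delta)$ samples are therefore enough. Independence of the horizon thus needs no exponential concentration inequality.

Second, the rounding can be omitted. If $\hat{\mathbf q}$ maximizes $A(\hat{\mathbf p},\cdot)$ itself, it loses at most $2D$. Its expected loss is at most $1/\sqrt m$, since for each fixed $\mathbf q$,

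$$
A(\mathbf p,\mathbf q)=\mathbb E[A(\hat{\mathbf p},\mathbf q)]\le\mathbb E[A(\hat{\mathbf p},\hat{\mathbf q})]\le\mathbb E[A(\mathbf p,\hat{\mathbf q})]+\mathbb E[D].
$$

This gives a guarantee for the plug-in rule, which performed almost identically to Algorithm 1 in Zhang and Jaillet's experiments.

### 4.3. Comparison with the sample lower bound

Zhang and Jaillet's Theorem 4.2, which we neither use nor reprove, shows that $\Omega(1/\epsilon^2)$ samples are necessary at confidence $2/3$. The order in $\epsilon$ of condition (i) is therefore optimal.

They also conjecture a lower bound of $\Omega(\log\log T)$ samples. This is false, since (i) does not involve $T$. Their Theorem 4.3, that describing a good strategy for horizons up to $n$ takes $\Omega(\log\log n)$ bits, is unaffected: a single sample can carry $\log_2 n$ bits.

## 5. Conclusion

All secretary strategies lie in the unit ball of one weighted $l_2$ space, and all horizons lie in the unit ball of its dual. This fact accounts for the sampling theorem of Zhang and Jaillet and improves it to $O(\epsilon^{-2}\log(2/\delta))$ samples. It would be interesting to know which other online problems with an uncertain horizon have such a representation.

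## Appendix A. Proof of results in Section 2

**Proof of Lemma 2.1.** Run a strategy on the infinite sequence $(R_t)$. Let $\tau\in\mathbb N\cup\{\infty\}$ be its acceptance time, and put $\alpha_i=\mathbb P[\tau=i\mid R_i=1]$.

Given $N=n$, the strategy succeeds at time $i\le n$ exactly when $\tau=i$, $R_i=1$, and none of $R_{i+1},\dots,R_n$ equals $1$. By independence, this has probability

$$
\frac{\alpha_i}{i}\prod_{t=i+1}^n\Big(1-\frac1t\Big)=\frac{\alpha_i}{n}.
$$

The success probability is therefore $\sum_i\alpha_i\lambda_i(\mathbf p)$. For the strategy $\mathbf q$ we have $\alpha_i=U_{i-1}q_i=a_i$, which proves the first claim.

For a general strategy, put $V_i=1-\sum_{j\le i}\alpha_j/j$. The event $\{\tau\ge i\}$ is independent of $R_i$, and $\mathbb P[\tau=j]\ge\alpha_j/j$. Hence $\alpha_i\le\mathbb P[\tau\ge i]\le V_{i-1}$, and we can choose $q_i\in[0,1]$ with $\alpha_i=V_{i-1}q_i$. Then $V_0=1$ and $V_i=V_{i-1}(1-q_i/i)$. So $V_i=U_i(\mathbf q)$ and $\alpha_i=a_i(\mathbf q)$ for all $i$. $\square$

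## Appendix B. Proof of results in Section 3

**Proof of Theorem 3.1.** Write $\lambda_i=\lambda_i(\mathbf p)$. The maximum exists because $\lambda_1>0$ and $i\lambda_i\le\mathbb P[N\ge i]\to0$. The two suprema agree by Lemma 2.1. By (2),

$$
A(\mathbf p,\mathbf q)=\sum_i\frac{a_i}{i}\cdot i\lambda_i\le\theta(\mathbf p).
$$

For the lower bound, let $s=s_K^*$ and $y=1-\sum_{i=s}^{K-1}1/i$. Then $y\ge0$ and $(s-1)y\le1$. For $K\ge3$ this follows from the definition of $s$, and for $K\le2$ it holds because $s=K$ and $y=1$.

The strategy $\mathbf q^{(s)}$ has $a_i=0$ for $i<s$, $a_s=1$, and $a_i=(s-1)/(i-1)$ for $i>s$. So $\sum_{i\le K}a_i=s-(s-1)y$. Using $1+x\le e^x$ twice,

$$
e^y\sum_{i\le K}a_i\ge(1+y)\big(s-(s-1)y\big)=s+y\big(1-(s-1)y\big)\ge s,
$$

$$
\frac Ks=\prod_{i=s}^{K-1}\Big(1+\frac1i\Big)\le e^{1-y}.
$$

Hence $\sum_{i\le K}a_i\ge se^{-y}\ge K/e$. Since $(\lambda_i)$ is nonincreasing,

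$$
A(\mathbf p,\mathbf q^{(s)})\ge\lambda_K\sum_{i\le K}a_i\ge\frac{K\lambda_K}{e}=\frac{\theta(\mathbf p)}e.\qquad\square
$$

## Appendix C. Proof of results in Section 4

We use the bounded differences inequality (McDiarmid, 1989) in the following form. Let $X_1,\dots,X_m$ be independent, and suppose that changing any one argument of the real function $f$ changes its value by at most $1/m$. Then $Z=f(X_1,\dots,X_m)$ satisfies $\mathbb P[Z\ge\mathbb EZ+t]\le e^{-2mt^2}$ for all $t>0$.

**Proof of Lemma 4.1.** Let $d_i=\lambda_i(\hat{\mathbf p})-\lambda_i(\mathbf p)$. By (1), Cauchy–Schwarz and (2), every $\mathbf q\in\mathcal S$ satisfies

$$
\big(A(\hat{\mathbf p},\mathbf q)-A(\mathbf p,\mathbf q)\big)^2=\Big(\sum_ia_id_i\Big)^2\le\Big(\sum_i\frac{a_i^2}{i}\Big)\Big(\sum_i i\,d_i^2\Big)\le\sum_i i\,d_i^2 .
$$

The right side does not depend on $\mathbf q$, so it bounds $D^2$. Now $\lambda_i(\hat{\mathbf p})$ is the average of $m$ independent copies of $\mathbf 1[N\ge i]/N$, whose mean is $\lambda_i(\mathbf p)$. Bounding each variance by the second moment and summing nonnegative terms,

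$$
\mathbb E[D^2]\le\frac1m\sum_i i\,\mathbb E\Big[\frac{\mathbf 1[N\ge i]}{N^2}\Big]=\frac1m\,\mathbb E\Big[\frac{1+2+\dots+N}{N^2}\Big]\le\frac1m .
$$

In particular, $\mathbb E[D]\le1/\sqrt m$.

By (1), $A(\hat{\mathbf p},\mathbf q)$ is an average of $m$ numbers in $[0,1]$, one for each sample. Changing one sample therefore changes $D$ by at most $1/m$. By the bounded differences inequality, with probability at least $1-\delta$,

$$
D\le\frac1{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}\le\sqrt{\frac{2+\log(1/\delta)}m}\le\sqrt{\frac{\log(8/\delta)}m}.
$$

The last two steps use $(u+v)^2\le2u^2+2v^2$ and $e^2<8$. $\square$

**Proof of Lemma 4.2.** We first check that $n\le b(n)\le\rho n$. This is clear for $n=1$. For $n\ge2$, let $l\ge1$ be least with $\lceil\rho^l\rceil\ge n$. Then $\rho^{l-1}\le n-1$, so $b(n)\le\rho(n-1)+1\le\rho n$.

It follows that every nonnegative sequence $(c_i)$ satisfies

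$$
\frac1n\sum_{i\le n}c_i\le\frac{\rho}{b(n)}\sum_{i\le b(n)}c_i .
$$

Apply this with $c_i=a_i$ and with $c_i=1-a_i$, and average over $n\sim\mathbf p$. Writing $\bar{\mathbf p}=\mathsf{Block}(\mathbf p,\rho)$, we obtain from (1)

$$
A(\mathbf p,\mathbf q)\le\rho A(\bar{\mathbf p},\mathbf q),\qquad 1-A(\mathbf p,\mathbf q)\le\rho\big(1-A(\bar{\mathbf p},\mathbf q)\big).
$$

These are the two claimed inequalities. $\square$

**Proof of Theorem 4.1.** *Case (i).* Apply Lemma 4.2 to $\hat{\mathbf p}$ and use the optimality of $\hat{\mathbf q}$ for $\tilde{\mathbf p}$. For every $\mathbf q\in\mathcal S$,

$$
A(\hat{\mathbf p},\mathbf q)\le\rho A(\tilde{\mathbf p},\mathbf q)\le\rho A(\tilde{\mathbf p},\hat{\mathbf q})\le A(\hat{\mathbf p},\hat{\mathbf q})+\frac\epsilon4 .
$$

Hence $\sup_{\mathbf q}A(\mathbf p,\mathbf q)-A(\mathbf p,\hat{\mathbf q})\le2D+\epsilon/4$. By Lemma 4.1, with probability at least $1-\delta$ we have $D\le\epsilon/\sqrt8<3\epsilon/8$, and (3) follows.

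*Case (ii).* Each sample exceeds $1$ with probability at most $1/12$. Summing over subsets of the samples, the probability that at least half of them exceed $1$ is at most $2^m12^{-m/2}=3^{-m/2}\le\delta$.

Outside this event, $\tilde p_1>1/2$. Then $\lambda_1(\tilde{\mathbf p})>1/2$, while $i\lambda_i(\tilde{\mathbf p})<1/2$ for all $i\ge2$. Since $a_1=q_1$, (1) and (2) give

$$
A(\tilde{\mathbf p},\mathbf q)\le q_1\lambda_1(\tilde{\mathbf p})+\frac{1-q_1}{2}.
$$

If $q_1<1$, the right side is strictly less than $\lambda_1(\tilde{\mathbf p})=A(\tilde{\mathbf p},\mathbf q^{(1)})$. Thus $\hat q_1=1$, and $A(\mathbf p,\hat{\mathbf q})\ge p_1\ge1-\epsilon$. Since $A\le1$, this proves (3). $\square$

## References

Abdel-Hamid, A. R., Bather, J. A., & Trustrum, G. B. (1982). The secretary problem with an unknown number of candidates. *Journal of Applied Probability, 19*(3), 619–630.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research, 3*, 463–482.

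Bruss, F. T. (2000). Sum the odds to one and stop. *Annals of Probability, 28*(3), 1384–1391.

Bruss, F. T. (2003). A note on bounds for the odds theorem of optimal stopping. *Annals of Probability, 31*(4), 1859–1861.

Buchbinder, N., Jain, K., & Singh, M. (2014). Secretary problems via linear programming. *Mathematics of Operations Research, 39*(1), 190–206.

Gilbert, J. P., & Mosteller, F. (1966). Recognizing the maximum of a sequence. *Journal of the American Statistical Association, 61*, 35–73.

Jin, B., Kesselheim, T., Ma, W., & Singla, S. (2024). Sample complexity of posted pricing for a single item. arXiv:2406.00819.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* (pp. 148–188). Cambridge University Press.

Presman, E. L., & Sonin, I. M. (1973). The best choice problem for a random number of objects. *Theory of Probability and Its Applications, 17*(4), 657–668.

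Zhang, J., & Jaillet, P. (2023). Secretary problems with random number of candidates: How prior distributional information helps. arXiv:2310.07884. Theorem numbers refer to the revised version.
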